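# The Alternation Hierarchy of Monadic Fixed Point Logic Is Strict on Finite Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** On finite structures, Immerman's theorem removes all alternation between least and greatest fixed points, but it raises the arity of the fixed points. We show that this cannot be avoided. For monadic fixed point logic, with unrestricted first-order quantification and with first-order parameters, the alternation hierarchy is strict at every level on finite structures without a built-in order. The proof hides a parity game in a finite structure on which every monadic fixed point formula reduces to a modal formula with the same priorities.

We deduce strictness on finite structures for parameter-free fixed points of each bounded arity, and for guarded and loosely guarded fixed point logic. The latter answers a question of Heymans, Van Nieuwenborgh, and Vermeir. In particular, a guarded sentence with one alternation need not be expressible in Datalog LITE on finite databases.

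*Categories and Subject Descriptors:* F.4.1 [Mathematical Logic]: Model theory; H.2.3 [Database Management]: Query languages

*General Terms:* Theory

*Additional Key Words and Phrases:* Fixed Point Logic, Alternation, Finite Model Theory, Guarded Logic

## 1. Introduction

The rules $reach(X)\gets goal(X)$ and $reach(X)\gets e(X,Y),reach(Y)$ use one least fixed point to find the nodes that can reach a goal. To say that some path meets goals *infinitely often*, one nests this least fixed point in a greatest one, so that the two depend on each other. On a finite graph this alternation can be avoided: some goal $z$ is reachable and lies on a cycle. The new formulation uses only least fixed points, all of them unary, but one has $z$ as a *parameter*.

With fixed points of larger arity, alternation can always be avoided on finite structures [Immerman 1986]. Arity, however, determines the size of the tables that a recursive query computes. Datalog LITE has linear time evaluation because its rules are monadic or guarded, and it corresponds to the alternation-free part of guarded fixed point logic $\mu$GF [Gottlob et al. 2002]. Heymans et al. [2006] related both formalisms to guarded open answer set programming, and asked whether the alternation in $\mu$GF can always be collapsed. We read this as a question about expressive power and consider it in a wider form: on finite databases, can alternation be removed without enlarging the recursive predicates?

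We show that it cannot, even with unguarded quantifiers and parameters. For every $n\ge1$, the alternation classes $\Sigma_n$ and $\Pi_n$ are incomparable on finite structures in each of the following logics:

- monadic fixed point logic with parameters (Theorem 5.1);
- parameter-free fixed point logic with fixed points of arity at most $k$, for each $k\geq 1$ (Theorem 5.4);
- guarded and loosely guarded fixed point logic (Theorem 6.2).

No built-in order is assumed. The first result is the main one, and the others are reduced to it.

For the modal $\mu$-calculus, strictness is due to Bradfield [1998]; see also Lenzi [1996] and Arnold [1999]. It passes to finite structures by the finite model property. Already $\mu$GF lacks that property [Grädel and Walukiewicz 1999], and its finite models need separate methods [Bárány and Bojańczyk 2012]. The closest earlier result that we know is by D'Agostino and Lenzi [2015]: the modal hierarchy is infinite over finite symmetric graphs. Our result for guarded logic is of the same nature.

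Monadic fixed point logic is much stronger than these logics; see Schweikardt [2006]. It can compare elements, count up to a threshold, and detect cycles. Lower bounds for monadic NP show that a *single* monadic least fixed point cannot always be complemented [Fagin et al. 1995]. Grohe [1996] separated fixed point logics by arity. Neither result separates the levels of alternation within one arity.

Parameters are the main difficulty. A set that grows from a parameter can run around the cycles of a finite structure, however long they are, so large girth does not let us replace the structure by a tree. We construct structures in which such a set either stays close to its parameters or spreads in a way that depends on only a bounded amount of information about them. The construction uses covers of large girth, as in [Otto 2004], and an extension property modeled on sparse random graphs [Shelah and Spencer 1988]. Its additional ingredient is an encoding of the moves of a game by a family of *gates* that is closed under union.

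Section 2 recalls the logics and the modal hierarchy theorem. Section 3 constructs the finite structures, and Section 4 reduces monadic formulas on them to modal formulas. Section 5 derives the hierarchy theorems for bounded arity, Section 6 treats guarded logic and Datalog LITE, and Section 7 lists open problems.

## 2. Preliminaries

### 2.1 Fixed Point Logic

Fixed point logic extends first-order logic with equality, over a relational vocabulary, by formulas
$$[\mathrm{LFP}\,X\bar y.\psi](\bar z)\qquad\text{and}\qquad[\mathrm{GFP}\,X\bar y.\psi](\bar z),$$
where $X$ occurs positively in $\psi$. Free first-order variables of $\psi$ other than $\bar y$ are *parameters*. Formulas are in negation normal form. We consider three fragments.

- In MLFP all predicate variables are unary, and parameters are allowed.
- In $\mathrm{FPL}^k$ predicate variables have arity at most $k$, and there are no parameters.
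- In $\mu$GF and $\mu$LGF there are no parameters, and quantifiers have the form $\exists\bar y(\gamma\wedge\psi)$ or $\forall\bar y(\gamma\Rightarrow\psi)$. The guard $\gamma$ contains all free variables of $\psi$ and no predicate variable. In $\mu$GF it is an atom. In $\mu$LGF it is a conjunction of atoms in which each quantified variable shares an atom with every variable of $\gamma$.

An *index* is a non-empty finite interval $I$ of integers. Its *dual* is $\bar I=I+1$.

**Definition 2.1.** A formula *has index $I$* if its predicate variables can be given priorities $\Omega(X)\in I$ such that

1. variables bound by LFP have odd priority, and variables bound by GFP have even priority;
2. $\Omega(X)\ge\Omega(Y)$ whenever $X$ is free in a fixed point subformula binding $Y$.

It is in $\Sigma_n$ (respectively $\Pi_n$) if it has an index of size $n$ with odd (respectively even) maximum.

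These are the usual alternation classes [Arnold and Niwiński 2001], and $\Sigma_n\cup\Pi_n\subseteq\Sigma_{n+1}\cap\Pi_{n+1}$. Alternation-free formulas lie in $\Sigma_2\cap\Pi_2$. The *dual* of $\varphi(\bar X)$ is the negation normal form of $\neg\varphi(\neg\bar X)$; dualizing shifts all priorities by one.

We use two standard facts [Arnold and Niwiński 2001; Grädel 2007]. First, by Bekić's principle, systems of simultaneous fixed point equations can be written as nested formulas with the same arities and index. Second, a formula of index $I$ is evaluated by a parity game with priorities in $I$.

### 2.2 Parity Games and Modal Formulas

An *arena* for $I$ is a tuple $G=(V,f_0,f_1,\ell)$ with $f_0,f_1:V\to V$ and
$$\ell:V\to(\{\exists,\forall\}\times I)\cup\{\top,\bot\}.$$
At a vertex $v$ labeled $(\exists,i)$, Eve moves to $f_0(v)$ or $f_1(v)$. At a vertex labeled $(\forall,i)$, Adam does. Eve wins at $\top$ and loses at $\bot$. She wins an infinite play if the largest priority seen infinitely often is even.

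*Modal formulas* are built from labels, variables, $\mathbf{true}$, and $\mathbf{false}$ using $\wedge,\vee,\bigcirc_0,\bigcirc_1,\mathsf E,\mathsf A,\mu,\nu$. The formula $\bigcirc_d\chi$ holds at $v$ if $\chi$ holds at $f_d(v)$. The formulas $\mathsf E\chi$ and $\mathsf A\chi$ say that $\chi$ holds at some vertex and at all vertices. Indices and duals are defined as above, the dual of a label being the disjunction of the other labels. We identify a formula with the set it defines.

Eve's winning region is defined by the following formula of index $I=\{a,\dots,b\}$ [Emerson and Jutla 1991], where $\eta_i$ is $\mu$ for odd $i$ and $\nu$ for even $i$:
$$win_I=\eta_bZ_b\cdots\eta_aZ_a.\ \top\vee\bigvee_{i\in I}\Big(\big((\exists,i)\wedge(\bigcirc_0Z_i\vee\bigcirc_1Z_i)\big)\vee\big((\forall,i)\wedge\bigcirc_0Z_i\wedge\bigcirc_1Z_i\big)\Big).$$

The next statement is the modal hierarchy theorem. We recall Arnold's proof and add a step for $\mathsf E$ and $\mathsf A$.

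**Theorem 2.2.** *No closed modal formula of index $\bar I$ is equivalent to $win_I$ on all finite arenas.*

*Proof.* First let $\chi$ have index $\bar I$ and contain neither $\mathsf E$ nor $\mathsf A$. For a labeled infinite binary tree $t$, unfold the evaluation game of the dual of $\chi$ on $t$ into a binary tree, and put a dummy root on top. The result $g(t)$ is an arena for $I$. Its first $j+1$ levels depend only on the first $j$ levels of $t$, so $g$ has a fixed point $t$. At the root of $t$, $win_I$ holds iff $\chi$ fails.

The trees on which the two formulas differ thus form a non-empty regular language. It contains a regular tree [Rabin 1972], so they differ on a finite arena $G_\chi$.

Now let $\chi$ be arbitrary. There are finitely many formulas $\chi'$ obtained by replacing its outermost $\mathsf E$- and $\mathsf A$-subformulas by truth values. Let $G$ be the disjoint union of the arenas $G_{\chi'}$. In the evaluation game of $\chi$ on $G$, the winner at such a subformula does not depend on the vertex. Choose $\chi'$ according to these winners. Winning strategies stay in winning regions, so $\chi$ and $\chi'$ agree on $G$. Hence $\chi$ differs from $win_I$ on $G$. ∎

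### 2.3 Monadic Second-Order Types

Fix a finite vocabulary and a quantifier rank. Two structures have the same *type* if they satisfy the same monadic second-order (MSO) sentences of that rank. We use the following standard facts; see [Libkin 2004].

- **(M1)** There are finitely many types, and each is definable.
- **(M2)** The type of a disjoint union, or of two structures glued at a named node, is determined by the types of the parts.
- **(M3)** There is a number $m$ such that, if a node carries at least $m$ branches of one type, adding another does not change the type of the structure.

## 3. Parity Games via Gates

### 3.1 Templates and Covers

**Definition 3.1.** Let $G$ be a finite arena. A *gate* is a triple $(d,A,B)$ with $d\in\{0,1\}$, $\emptyset\ne A\subseteq V$, and $f_d(A)\subseteq B\subseteq V$. The *template* $H$ of $G$ is the bipartite multigraph on $V$ and the gates in which $(d,A,B)$ has

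- an edge of kind $(d,\mathrm{src})$ to each *source* $u\in A$, and
- an edge of kind $(d,\mathrm{tgt})$ to each *target* $v\in B$.

The *join* of $(d,A,B)$ and $(d,A',B')$ is the gate $(d,A\cup A',B\cup B')$.

Intuitively, the move from $u$ to $f_d(u)$ is played in two steps: Eve chooses a $d$-gate with source $u$, and Adam chooses one of its targets. Either player can enforce the outcome $f_d(u)$, so the additional choices do not change the winner. They do make it useless to walk backward, as the next lemma shows.

A *local formula* over a tuple $\bar W$ of subsets of $V$ is evaluated in $H$. It is built from the atoms $\bar W$, which are used at vertices only, by finite conjunctions and disjunctions and by modalities $\langle\kappa\rangle$ and $[\kappa]$. These follow edges of kind $\kappa$ in either direction.

**Lemma 3.2.** *At vertices, every local formula is equivalent to a modal formula built from $\bar W$ without fixed points. The translation does not depend on $G$.*

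*Proof.* We use induction on modal depth. By duality and disjunctive normal form, it suffices to treat $\langle d,\mathrm{src}\rangle\gamma$ and $\langle d,\mathrm{tgt}\rangle\gamma$ for
$$\gamma=[d,\mathrm{src}]\chi\wedge[d,\mathrm{tgt}]\chi'\wedge\bigwedge_i\langle d,\mathrm{src}\rangle\chi_i\wedge\bigwedge_j\langle d,\mathrm{tgt}\rangle\chi'_j,$$
with the subformulas already translated. Put $\xi=\chi\wedge\bigcirc_d\chi'$. If any $d$-gate satisfies the two boxes, then $(d,\xi,\chi')$ is the largest one. Let
$$\zeta=\mathsf E\xi\wedge\bigwedge_i\mathsf E(\xi\wedge\chi_i)\wedge\bigwedge_j\mathsf E(\chi'\wedge\chi'_j).$$
The two translations are $\xi\wedge\zeta$ and $\chi'\wedge\zeta$. ∎

**Definition 3.3.** A *cover* of $G$ is a non-empty finite simple bipartite graph $\mathfrak B$ of girth greater than $6$, whose edges have kinds, together with a kind-preserving homomorphism $\pi:\mathfrak B\to H$. Every node $x$ must have at least two edges over each edge of $H$ at $\pi(x)$.

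Nodes over vertices are *elements*, and the other nodes are again called gates. For $Z\subseteq V$ we write $\hat Z=\pi^{-1}(Z)$.

The structure $\mathfrak A(\mathfrak B)$ has the elements as its universe, with the labels inherited from $G$, and three binary relations:

- $F_d(u,z)$, for $d=0,1$, says that some $d$-gate has source $u$ and target $z$;
- $C(z,z')$ says that $z$ and $z'$ are targets of a common gate.

Let $win_I^\sharp(x)$ be the parameter-free MLFP formula obtained from $win_I$ by reading $\bigcirc_dX$ at $u$ as
$$\exists z\,\big(F_d(u,z)\wedge\forall z'\,(F_d(u,z')\wedge C(z,z')\Rightarrow X(z'))\big).\tag{1}$$

**Lemma 3.4.** *In every cover, $\mathfrak A(\mathfrak B)\models win_I^\sharp(x)$ iff $\pi(x)\in win_I$.*

*Proof.* By the girth condition, two elements share at most one gate, and three elements that pairwise share a gate all share the same one. So (1) says that some $d$-gate with source $u$ has all its targets in $X$.

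Every such gate has a target over $f_d(\pi u)$, and some such gate has only targets over $f_d(\pi u)$. Hence (1) maps $\hat Z$ to $\pi^{-1}(\bigcirc_dZ)$. All fixed point approximants are therefore preimages of the corresponding approximants in $G$. ∎

### 3.2 Generic Covers

A walk is *reduced* if it never immediately reverses an edge. A path $Q$ is *$\rho$-free over* a set $M$ of nodes if

- no inner node of $Q$ is in $M$, and
- no reduced walk of length at most $\rho$ that starts at an inner node of $Q$, by an edge not on $Q$, ends in $M\cup Q$.

**Definition 3.5.** A sequence of covers of $G$, all of girth greater than $2\rho+2$, is *$\rho$-generic* if there is a number $L$ such that, for every $s$, all but finitely many members satisfy the following.

- **(G1)** Every node $x$ has at least $s$ edges over each edge of $H$ at $\pi(x)$.
- **(G2)** Let $x\ne y$ be elements, let $|M|\le s$, and let $\omega$ be a walk in $H$ from $\pi(x)$ to $\pi(y)$ of length between $L$ and $s$. Then some path from $x$ to $y$ over $\omega$ is $\rho$-free over $M$.

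**Theorem 3.6.** *Every finite arena has a $\rho$-generic sequence of covers, for every $\rho\ge2$.*

*Proof.* We use the graphs of Lubotzky et al. [1988]. For primes $p,q\equiv1\pmod4$ with $q>p$, they give a connected $(p+1)$-regular graph with at most $q^3$ nodes and girth at least $2\log_pq$. Its eigenvalues other than $\pm(p+1)$ have absolute value at most $2\sqrt p$.

Put $g=\rho+2$ and let $p$ tend to infinity. By the prime number theorem for arithmetic progressions, we can choose $p^g<q\le2p^g$. Passing to the bipartite double cover if necessary, we get a bipartite graph $K$ of degree $D=p+1$ and girth greater than $2\rho+2$, with $n\le8p^{3g}$ nodes on each side.

Put $L_0=6g+1$ and $L=3L_0$. By the eigenvalue bound, for large $p$, a random walk of length at least $L_0$ ends at any given node of the appropriate side with probability between $1/(2n)$ and $3/(2n)$.

*Free paths in $K$.* Fix $x\ne y$ on one side, an even $l$ with $L\le l\le s$, and a set $M\ni x,y$. Let $x=x_0,\dots,x_l=y$ be a uniformly random walk between $x$ and $y$. If we forget the interior of a segment of length at least $L_0$, the two remaining pieces have density at most $3$ with respect to independent unconditioned walks from $x$ and from $y$.

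Say that an inner node $x_i$ *points at* $z$ if $\mathrm{dist}(x_i,z)\le\rho$ and both $x_{i-1}$ and $x_{i+1}$ are farther from $z$ than $x_i$ is. By the girth bound, $x_i$ is then the only neighbor of $x_{i-1}$ that is closer to $z$, and likewise for $x_{i+1}$.

If the walk is not a $\rho$-free path over $M$, then an inner node points at a member of $M$, or two inner nodes point at each other. This is clear if a node is repeated or an inner node lies in $M$. Otherwise, take a shortest offending walk, which is a geodesic by the girth bound.

Each of these events has probability at most $3/D$. Indeed, the one or two positions involved cut the walk into at most three segments, and we forget one of length at least $L_0$. In the unconditioned walks, the last of the nodes involved to be generated must then be one specific neighbor out of $D$.

There are at most $l|M|+l^2$ events. So a free path exists whenever $|M|\le\varepsilon D$, where $\varepsilon>0$ depends only on $s$. By repeatedly adding the paths found to $M$, we obtain $\Omega(D)$ internally disjoint free paths for each set $M$ of size at most $s$.

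*Labeling.* Independently and uniformly, map the nodes on one side of $K$ to vertices, the other nodes to gates, and the edges to kinds. Keep the edges that are mapped to edges of $H$. Deleting edges preserves freeness and the girth bound.

Given the images of $x$ and $y$, each of the disjoint paths lies over a prescribed walk $\omega$ with a positive probability that does not depend on $p$, and these events are independent. So an instance of (G2) fails with probability $e^{-\Omega(D)}$. The same holds for (G1). For fixed $s$ there are only polynomially many instances in $D$. Letting $s$ grow sufficiently slowly with $p$ gives the sequence. ∎

### 3.3 Regions

For a set $T$ of nodes, $N_j(T)$ denotes the set of nodes at distance at most $2j$ from an element of $T$, and also the subgraph it induces. An *$(s,t)$-region* is a non-empty union of at most $s$ balls $N_j(b)$, with $b$ an element and $j\le t$. A gate in a region has all its neighbors in the region. A *boundary element* of a region is an element of it with a neighbor outside it.

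A set $T$ is *$c$-convex* if every reduced walk of length at most $c$ with both ends in $T$ stays in $T$.

**Lemma 3.7.** *Let $T$ be $c$-convex.*

**(R1)** *If $2j<c$, the nodes within distance $j$ of $T$ induce $T$ with trees hanging from it. If every node of $T'\supseteq T$ is joined to $T$ inside $T'$ by a path of length at most $j$, then $T'$ is $(c-2j)$-convex.*

*Suppose also that $T$ is an $(s,t)$-region, that $\rho\ge c+2t$ and $c'\le c$, and that the cover is sufficiently late in a $\rho$-generic sequence.*

**(R2)** *Over every vertex there is an element at distance at least $c$ from $T$. If $y$ is an element with $\mathrm{dist}(y,T)>c'$, then $T\cup\{y\}$ is a $c'$-convex region.*

**(R3)** *A boundary element $p$ has at most $s$ neighbors in $T$. Every walk of $H$ from $\pi(p)$ of length less than $c/2$ lifts to a path that descends from $p$ into the hanging trees.*

**(R4)** *Let $p$ be a boundary element and $y$ an element with $\mathrm{dist}(y,T)>c'$. Every walk of $H$ from $\pi(p)$ to $\pi(y)$, of length between $L$ and a bound fixed in advance, lifts to a path $Q$ from $p$ to $y$ such that $T\cup Q$ is $c'$-convex and induces $T$ with a pendant path.*

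*Proof.* (R1) Two different reduced walks from a node to its first contact with $T$ give a reduced walk that leaves $T$ and returns. This proves the first claim. A reduced walk that leaves $T'$ and returns can be extended at both ends, inside $T'$, until it meets $T$. This proves the second.

(R2) A node within distance $\rho$ of a center of $T$ has at most one neighbor closer to that center. By (G1), any walk of length at least $\rho$ can be lifted while avoiding these neighbors. The lift ends at distance at least $\rho$ from all centers. The second claim follows from the girth bound.

(R3) The element $p$ is not interior to any of the balls. So each ball contains at most one neighbor of $p$, the one toward its center. Now use (G1).

(R4) Take $Q$ to be $\rho$-free over the centers. Suppose an inner node lay in one of the balls. Its geodesic to the center would have to follow $Q$ to $p$, making $p$ interior to that ball. Hence $Q\cap T=\{p\}$.

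A reduced walk of length at most $c'$ that leaves $Q$ at an inner node cannot return to $Q$. Nor can it reach $T$, since it could then be extended to a center within total length $\rho$. The remaining cases are excluded by the convexity of $T$, the distance of $y$, and the girth. ∎

**Definition 3.8.** A statement about a region holds *generically* if for every finite arena $G$ there is a number $c$ with the following property. For all $s,t$, all $\rho\ge c+2t$, and every $\rho$-generic sequence of covers of $G$, all but finitely many members satisfy the statement for all $c$-convex $(s,t)$-regions and all values of its other data.

We will enlarge regions using Lemma 3.7. In each proof, the convexity that is needed and the growth of $t$ are bounded in terms of the formula and $G$ alone. Only the number of balls depends on $s$ and $L$. Taking $c$ large thus allows us to apply earlier generic statements to the enlarged regions.

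## 4. Monadic Fixed Point Logic via Modal Formulas

Let $\varphi(\bar X,\bar x)$ be an MLFP formula of index $J$ over the vocabulary of $\mathfrak A(\mathfrak B)$, with free predicate variables $\bar X$. To each $X_i$ we associate a modal variable $Z_i$ of the same priority. Given a region $T$, we consider only valuations with
$$\bar x\subseteq T,\qquad Z_i\subseteq V,\qquad X_i\setminus T=\hat Z_i\setminus T.$$
Inside $T$, the sets $X_i$ are arbitrary sets of elements.

**Definition 4.1.** A *description* of $\varphi$ is a triple $(r,\bar W,\theta)$ such that:

1. $r\ge1$;
2. $\bar W$ is a finite tuple of modal formulas of index $J$, with free variables among $\bar Z$, that includes $\bar Z$;
3. $\theta(\bar x)$ is an MSO formula over the edge kinds, a predicate for elements, and predicates $T,\bar X,\bar W$, and it is monotone in $\bar X$ and $\bar W$;
4. generically, $\mathfrak A(\mathfrak B)\models\varphi$ iff $N_r(T)\models\theta$, where each predicate $W$ is interpreted by $\hat W$.

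A description does not depend on $G$. We will show that every formula has one. First we study the trees outside a region.

### 4.1 Bushes and Caterpillars

Fix $r$, a vocabulary, and a quantifier rank, and let $m$ be as in (M3). In this subsection, the unary predicates other than the region predicate are preimages of subsets of $V$ outside $T$. We call them *colors*.

A *bush* of depth $j$ over a node $h$ of $H$ is a tree of depth $j$, mapped to $H$ with its root over $h$. Every node of depth less than $j$ has at least $m$ children over each edge of $H$ at its image. Colors are inherited from $H$, and the region predicate holds at the nodes of depth at most $j-2r$. By (M2) and (M3), all bushes of depth $j$ over $h$ have the same type.

A *sketch* of depth $0$ is a set of colors. A sketch of depth $j+1$ is a set of colors together with a set of pairs $(\kappa,\sigma')$, with $\kappa$ a kind and $\sigma'$ a sketch of depth $j$. Levels alternate between elements and gates, and gates have no colors. There are finitely many sketches of each depth.

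The tree $t(\sigma)$ has $m$ copies of $t(\sigma')$ for each $(\kappa,\sigma')\in\sigma$, and the same convention for the region predicate. As in [Janin and Walukiewicz 1995], we associate with $\sigma$ the local formula
$$\delta_\sigma=\bigwedge\mathrm{colors}(\sigma)\ \wedge\bigwedge_{(\kappa,\sigma')\in\sigma}\langle\kappa\rangle\delta_{\sigma'}\ \wedge\ \bigwedge_\kappa[\kappa]\bigvee_{(\kappa,\sigma')\in\sigma}\delta_{\sigma'}.$$
Here the color $X_i$ is identified with $Z_i$.

**Lemma 4.2.** *(a) A bush over $h$ has the type of $t(\sigma)$ for some $\sigma$ with $h\models\delta_\sigma$.*

*(b) Let $h\models\delta_\sigma$. Replacing a copy of $t(\sigma)$, attached at its root, by a bush of the same depth over $h$ preserves every formula of the fixed rank that is monotone in the colors.*

*Proof.* For (a), let $\sigma$ record the colors of $h$ and, recursively, the sketches of its neighbors. Then apply (M2) and (M3).

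For (b), build a tree whose nodes carry pairs $(h',\sigma')$ with $h'\models\delta_{\sigma'}$, starting from $(h,\sigma)$. Such a node gets $m$ children $(h'',\sigma'')$ for each $\kappa$-edge from $h'$ to $h''$ and each $(\kappa,\sigma'')\in\sigma'$ with $h''\models\delta_{\sigma''}$. Colored by second components, this tree has the type of $t(\sigma)$. Colored by first components, it is a bush over $h$, and no color has been lost. ∎

Let $\omega=v_0a_1v_1\cdots a_nv_n$ be a walk of $H$ between vertices, and let $w\ge1$. The *caterpillar* of $\omega$ of width $w$ is a path over $\omega$ with a bush of depth $2(w+r)-1$ at each $a_i$ and a bush of depth $2(w+r)$ at each $v_i$, for $i\ge1$. Its last node is named $y$.

Suppose that $Q$ is a path over $\omega$, pendant from a boundary element $p$ of $T$ and ending in $y$, and that $T\cup Q$ is $(4(w+r)+1)$-convex. Put $U=N_w(T\cup Q)$. In sufficiently late covers:

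> **(Cat)** The structure $N_r(U)$, with region predicate $U$, has the same type as $N_{w+r}(T)$, with region predicate $N_w(T)$ and with the caterpillar of $\omega$ attached at $p$.

This follows from (R1) and (G1). By (R3), the branch of $N_{w+r}(T)$ into which $Q$ runs is one of more than $m$ branches of its type, so it can be omitted.

**Lemma 4.3.** *There is a number $R\geq 1$, depending only on the vocabulary and the rank, with the following property. Fix $G$, the colors, and the width. For every walk $\omega$ between vertices of length greater than $2R$, there is a $\Delta$ with $0<\Delta\le2R$ such that, for every $j\geq 0$, some walk of length $|\omega|+j\Delta$ has the same ends as $\omega$ and a caterpillar of the same type.*

*Proof.* The *profile* of a gate is the set of pairs consisting of the kind of one of its edges and the type of a bush of depth $2(w+r)-2$ over the other end. It determines the type of the bush at that gate. The *tail* at $a_i$ is the part of the caterpillar consisting of the edge $a_iv_i$ and everything beyond it.

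Let $R$ bound the number of pairs of a profile and a type of tail. Among the first $R+1$ gates, some $a_i$ and $a_l$ with $i<l$ agree in both. Their join $a$ has the same profile, and it has all the edges of either gate. So
$$v_0\cdots a_i\,v_i\cdots v_{l-1}\ a\ v_i\cdots v_{l-1}\,a_l\,v_l\cdots v_n$$
is a walk. The bush and the tail at $a$ have the types of those at $a_l$. By (M2), the type of the caterpillar is unchanged. The insertion can be repeated. ∎

We call this operation *pumping*. It is the join that makes $R$ independent of $G$.

### 4.2 Quantifiers

In the next two lemmas, $\psi(\bar X,\bar x,y)$ has a description $(r,\bar W,\theta)$, and $R$ is at least the number given by Lemma 4.3 for $\theta$. For a given $G$, let $c_0>4r$ be a constant as in Definition 3.8 for this description. The element $y$ may now lie outside $T$.

**Lemma 4.4.** *Generically, an element $y$ with $\mathrm{dist}(y,T)>2R$ satisfies $\psi$ iff $\theta$ holds in the disjoint union of $N_r(T)$ and a bush of depth $2r$ over $\pi(y)$ with root $y$. In particular, this depends on $y$ only through $\pi(y)$.*

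*Proof.* If $\mathrm{dist}(y,T)>c_0$, apply the description to $T\cup\{y\}$, using (R2).

Otherwise, let $Q$ be the path from $T$ to $y$. Pump its image, with width $1$, to a length in $(c_0,c_0+2R]$. By (R3), lift the result to a path $Q'$ from the same boundary element to an element $y'$ over $\pi(y)$. Apply the description to $N_1(T\cup Q)$ and to $N_1(T\cup Q')$. By (Cat), $\psi$ holds at $y$ iff it holds at $y'$. The first case applies to $y'$. ∎

**Lemma 4.5.** *There are finitely many pairs $(\alpha_b,\beta_b)$, independent of $G$, such that generically*
$$\{\pi(y)\mid y\notin T,\ \mathfrak A(\mathfrak B)\models\psi(y)\}=\bigcup\{\beta_b\mid N_{r+1}(T)\models\alpha_b\}.$$
*Each $\alpha_b(\bar x)$ is an MSO formula monotone in $\bar X,\bar W$. Each $\beta_b$ is a modal formula built from $\bar W$ without further fixed points.*

*Proof.* We use pairs of two sorts.

For each sketch $\sigma$ of depth $2r$, let $\alpha_b$ say that $\theta$ holds in the disjoint union of $N_r(T)$ and $t(\sigma)$, and let $\beta_b$ be $\delta_\sigma$. By Lemmas 4.2 and 4.4 and by (R2), these pairs account exactly for the elements at distance greater than $2R$ from $T$.

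Next take $1\le n\le R$, kinds $\kappa_1,\dots,\kappa_{2n}$, and sketches $\sigma_1,\dots,\sigma_{2n}$ of the depths that occur in a caterpillar of width $1$. Let $P$ be the caterpillar with these edge kinds and with the trees $t(\sigma_i)$ in place of bushes. Let $\alpha_b$ say that there is an element $p\in T$ such that

- $p$ has a $\kappa_1$-edge to a gate outside $T$ that satisfies $\delta_{\sigma_1}$, and
- $\theta$ holds in $N_{r+1}(T)$, with region predicate $N_1(T)$ and with $P$ attached at $p$.

Let $\beta_b$ say of $v$ that $H$ has a walk $h_1,\dots,h_{2n}=v$, with edge kinds $\kappa_2,\dots,\kappa_{2n}$, in which each $h_i$ satisfies $\delta_{\sigma_i}$.

For both sorts, $\alpha_b$ is expressible by (M1) and (M2), and it is monotone because $\theta$ is. Each $\beta_b$ is a local formula, which we translate by Lemma 3.2. Note that a local formula over $\bar W$ has the same value at a node of a cover as at its image.

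Suppose that $y\notin T$ satisfies $\psi$ and has distance at most $2R$ from $T$. Then (Cat) and Lemma 4.2(a) give a pair of the second sort with $\alpha_b$ true and $\pi(y)\in\beta_b$.

Conversely, let $\alpha_b$ hold, witnessed by $p$ and a gate over $a$. Let $v\in\beta_b$, witnessed by $h_1,\dots,h_{2n}$. Both $a$ and $h_1$ satisfy $\delta_{\sigma_1}$, so they have the same first component $d$, and their join also satisfies $\delta_{\sigma_1}$. Through this join we obtain a walk from $\pi(p)$ to $v$. Lift it by (R3). By Lemma 4.2(b) and (Cat), the end of the lift satisfies $\psi$. ∎

### 4.3 Fixed Points

**Lemma 4.6.** *If $\psi$ has a description, then so does $\varphi=[\mathrm{LFP}\,Xy.\psi](z)$.*

*Proof.* Let $(r,\bar W,\theta)$ describe $\psi$, with $c_0$ as above, and let $Z\in\bar W$ be the modal variable for $X$. Fix a region $T$ and a valuation for $\varphi$. Write $\psi[Y]$ for the set that $\psi$ defines when $X=Y$, and $X^*$ for the least fixed point.

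For a region $U\supseteq T$, a set $Z\subseteq V$, and a set $S$ of elements, let $cl(U,Z,S)$ be the least $Y$ with
$$Y\supseteq(\hat Z\setminus U)\ \cup\ (S\cap U)\ \cup\ (\psi[Y]\cap U).$$
This set is computed entirely with sets that agree with $\hat Z$ outside $U$, and the description of $\psi$ applies to those. So for $c_0$-convex $U$, the set $cl(U,Z,S)\cap U$ is defined in $N_r(U)$ by a fixed MSO formula $\lambda(y)$. As the least fixed point of a monotone operator, $\lambda$ is monotone in $\bar X$ and $\bar W$.

Let $R$ satisfy Lemma 4.3 for both $\theta$ and $\lambda$. It does not depend on $G$. Put $R_1=c_0+4R$.

**Claim 1.** *There is a set $Z^*\subseteq V$ such that $X^*$ agrees with $\hat Z^*$ outside $N_w(T)$, where $w=(|V|+1)R_1$.*

Let $T_1$ be $T$ or a region $N_j(T)$ with $j\le|V|R_1$, and suppose that $\hat Z\setminus T_1\subseteq X^*$. We show that one of the following holds:

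- (i) $X^*$ agrees with $\hat Z$ outside $N_R(T_1)$;
- (ii) for some $v\notin Z$, all elements over $v$ outside $N_{R_1}(T_1)$ belong to $X^*$.

The claim then follows by iteration from $Z=\emptyset$ and $T_1=T$, since (ii) can occur at most $|V|$ times.

Put $S=\hat Z\setminus T_1$, and write $Y_U=cl(U,Z,S)$ for $U\supseteq T_1$. This is the least superset of $S$ that is closed under $\psi$ on $U$. It is therefore contained in $X^*$, and it grows with $U$.

Take $U=N_R(T_1)$. If $\psi[Y_U]\subseteq Y_U$, then $X^*=Y_U$ and (i) holds. Otherwise, pick $y\in\psi[Y_U]\setminus Y_U$. Then $y\notin U$, and $v=\pi(y)$ is not in $Z$.

Suppose first that $\mathrm{dist}(y,U)>2R$. By Lemma 4.4, all elements over $v$ at distance greater than $2R$ from $U$ lie in $\psi[Y_U]\subseteq X^*$. So (ii) holds.

In the remaining case, the path $Q$ from a boundary element $p$ of $T_1$ to $y$ has length in $(2R,4R]$. The region $U'=N_R(T_1\cup Q)$ contains $U$ and $y$, so $y\in Y_{U'}$. Let $y'$ be any element over $v$ outside $N_{R_1}(T_1)$. Pump the image of $Q$, with width $R$, to a length in $[L,L+4R]$. By (R4), the result lifts to a path $Q'$ from $p$ to $y'$ such that $T_1\cup Q'$ is $R_1$-convex.

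The region $U''=N_R(T_1\cup Q')$ is then $c_0$-convex. Outside $T_1$ the set $S$ agrees with $\hat Z$, so it is a color. Hence (Cat) transfers $\lambda(y)$ from $U'$ to $\lambda(y')$ in $U''$. Thus $y'\in Y_{U''}\subseteq X^*$, and (ii) holds.

**Claim 2.** *$X^*$ agrees with $\hat Z^*$ already outside $N_R(T)$.*

Whenever $X^*$ agrees with $\hat Z^*$ outside $U$, we have
$$X^*=cl(U,Z^*,\emptyset).\tag{2}$$
Indeed, the right-hand side $Y$ is contained in $X^*$. So $\psi[Y]\setminus U\subseteq X^*\setminus U\subseteq Y$. Hence $\psi[Y]\subseteq Y$, and $X^*\subseteq Y$.

Let $2R<\mathrm{dist}(y,T)\le2w$, and let $Q$ be the path from $T$ to $y$. Pump its image, with width $w$, to a length in $(2w,2w+2R]$. By (R3), lift the result from the same boundary element to a path $Q'$ ending in $y'$. Equation (2) holds for both $N_w(T\cup Q)$ and $N_w(T\cup Q')$. By (Cat), applied to $\lambda$, we have $y\in X^*$ iff $y'\in X^*$. By Claim 1, the latter holds iff $\pi(y)\in Z^*$.

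From now on, let $U=N_R(T)$ and $S=\emptyset$, and define the monotone operator
$$\Lambda(Z)=\pi\big(\psi[cl(U,Z,\emptyset)]\setminus U\big).$$

**Claim 3.** *$Z^*$ is the least fixed point of $\Lambda$.*

By Claim 2 and (2), $\Lambda(Z^*)\subseteq Z^*$. If $\Lambda(Z)\subseteq Z$, then $cl(U,Z,\emptyset)$ is closed under $\psi$ everywhere, so it contains $X^*$. By (R2), every vertex has a preimage outside $U$. Hence $Z^*\subseteq Z$.

*The description of $\varphi$.* Apply Lemma 4.5 to the region $U$, with $X=cl(U,Z,\emptyset)$. In each $\alpha_b$, replace $X$ by $\lambda$ inside $U$ and by $Z$ outside $U$. This gives MSO formulas $\alpha'_b$ on $N_{R+r+1}(T)$, monotone in $\bar X$ and $\bar W$, such that
$$\Lambda(Z)=\bigcup\{\beta_b(Z)\mid\alpha'_b\text{ holds for }\bar W(Z)\}.$$
For each set $P$ of subscripts $b$, define the modal formulas
$$Z_P=\mu Z.\bigvee_{b\in P}\beta_b\qquad\text{and}\qquad\bar W_P=\bar W[Z_P/Z].$$
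Call a chain $\emptyset=P_0\subsetneq\dots\subsetneq P_n$ *justified* if $\alpha'_b$ holds for $\bar W_{P_i}$ whenever $b\in P_{i+1}\setminus P_i$.

By induction along a justified chain, $\alpha'_b$ holds for $\bar W(Z^*)$ for all $b\in P_i$, and therefore $Z_{P_i}\subseteq Z^*$. If the chain cannot be extended, then $\Lambda(Z_{P_n})\subseteq Z_{P_n}$, so $Z_{P_n}=Z^*$. By (2) and monotonicity, $z\in X^*$ iff, for some justified chain, $\lambda(z)$ holds for $\bar W_{P_n}$.

This is a finite positive combination of monotone MSO formulas on $N_{R+r+1}(T)$. Together with all the tuples $\bar W_P$, it describes $\varphi$.

It remains to check the index. The new variable $Z$ has the odd priority $\Omega(X)$. The free variables of $Z_P$ correspond to free variables of $\varphi$, so they have priority at least $\Omega(X)$. The substitution introduces them only into fixed point subformulas in which $Z$ was free, and these bind variables of priority at most $\Omega(X)$. So the index is preserved. ∎

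**Theorem 4.7.** *For every MLFP formula $\varphi(x)$ of index $J$ without free predicate variables, there is a closed modal formula $\chi$ of index $J$ with the following property. Every finite arena has a cover $\mathfrak B$ in which, for all elements $x$,*
$$\mathfrak A(\mathfrak B)\models\varphi(x)\iff\pi(x)\in\chi.$$

*Proof.* We first show, by induction on size, that every formula has a description.

Literals are evaluated in $N_1(T)$. For a label or its negation, we add the corresponding modal formula to $\bar W$. For conjunction and disjunction, we take the larger radius and combine the two tuples.

For $\exists y\,\psi$, we add the formulas $W_b=\mathsf E\beta_b$ from Lemma 4.5 to $\bar W$ and use
$$\exists y\in T\ \theta\ \vee\ \bigvee_b\big(\alpha_b\wedge\exists u\,W_b(u)\big),$$
where $y$ ranges over elements and $\theta$ is relativized to $N_r(T)$. Least fixed points are handled by Lemma 4.6.

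If $(r,\bar W,\theta)$ describes a formula, then the duals of $\bar W$ and $\neg\theta(\neg\bar X,\neg\bar W)$ describe its dual. This covers universal quantifiers and greatest fixed points.

Now apply the description of $\varphi$ to $T=\{x\}$, in a late member of a sequence from Theorem 3.6 with $\rho$ large. Then $N_r(x)$ is a bush over $\pi(x)$. By Lemma 4.2, $\varphi(x)$ holds iff $\pi(x)$ satisfies $\bigvee\{\delta_\sigma\mid t(\sigma)\models\theta\}$. Lemma 3.2 turns this into the required $\chi$. ∎

## 5. Alternation with Fixed Points of Bounded Arity

Let $Init$ be a new unary predicate, and put $Win_I=\exists x\,(Init(x)\wedge win_I^\sharp(x))$. This sentence has index $I$. It is monadic and uses neither parameters nor equality.

**Theorem 5.1.** *No MLFP sentence of index $\bar I$, with or without parameters, agrees with $Win_I$ on all finite structures. It fails already on some $\mathfrak A(\mathfrak B)$ with $Init$ a singleton. Hence, for every $n\ge1$, the classes $\Sigma_n$ and $\Pi_n$ of MLFP are incomparable on finite structures, and the alternation hierarchy is strict.*

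*Proof.* Suppose a sentence of index $\bar I$ agrees with $Win_I$ on all these structures. Replace each atom $Init(y)$ by $y=x$, for a new variable $x$. The resulting formula agrees with $win_I^\sharp(x)$ on every $\mathfrak A(\mathfrak B)$. By Theorem 4.7 and Lemma 3.4, a modal formula of index $\bar I$ then defines $win_I$ on all finite arenas. This contradicts Theorem 2.2. ∎

*Remark 5.2.* The vocabulary can be made independent of $n$. Replace each vertex of an arena by a path of fixed length that spells its label in binary, and adapt $win_I$ accordingly. The proof of Theorem 2.2 applies with $g(t)$ encoded in this way, and Sections 3 and 4 work for any finite set of labels.

*Remark 5.3.* The lower bound does not extend to binary fixed points with parameters. This follows from the usual stage comparison argument [Moschovakis 1974; Immerman 1986], which we recall.

Inductively, represent $\psi$ and $\neg\psi$ by $\Sigma_1$ formulas $\psi^+[A,B]$ and $\psi^-[A,B]$, positive in a set $A$ and its complement $B$. Define binary relations $P$ and $N$, with sections $P_u$ and $N_u$, by a simultaneous least fixed point. Call $(A,B)$ *ready* if it is $(\emptyset,\text{everything})$, or if it is $(P_{u'},N_{u'})$ for some $u'$ and covers the universe. If $(A,B)$ is ready and $u\in B\cap\psi^+[A,B]$, add $\psi^+[A,B]$ to $P_u$ and $\psi^-[A,B]$ to $N_u$.

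On a finite structure, the ready pairs are exactly the stages of the induction on $\psi$ with their complements. So the least fixed point is the union of the sets $P_u$. Its complement is the set $B$ of a ready pair with $B\subseteq\psi^-[A,B]$. Thus all of MLFP falls into binary $\Sigma_1$ with parameters.

For parameter-free fixed points, as used by Heymans et al. [2006], strictness extends to every arity.

**Theorem 5.4.** *For all $k,n\ge1$, the classes $\Sigma_n$ and $\Pi_n$ of $\mathrm{FPL}^k$ are incomparable on finite structures, over a vocabulary of arity at most $2k$.*

*Proof.* Let $\mathfrak A$ be a finite structure with universe $A$. Take disjoint finite sets $P_1,\dots,P_k$ and a surjection $\Phi:P_1\times\dots\times P_k\to A$. Call the members of this product *transversals*. The structure $\mathfrak A_\Phi$ has universe $\bigcup_iP_i$, the unary predicates $P_i$, and the preimages under $\Phi$ of the relations of $\mathfrak A$.

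In $Win_I$, replace each variable by a $k$-tuple ranging over transversals. This gives an $\mathrm{FPL}^k$ sentence $Win_I^k$ of index $I$. Since $Win_I$ does not use equality, $\mathfrak A_\Phi\models Win_I^k$ iff $\mathfrak A\models Win_I$.

Let $\varphi$ be an $\mathrm{FPL}^k$ sentence of index $\bar I$ with $e$ variables. If the parts are large, a random $\Phi$ has the following property with positive probability. Given at most $e$ points and a part $P_i$, every assignment of values to the transversals that a new point of $P_i$ would form with them is realized by some new point. Choose such a $\Phi$ for each $\mathfrak A$.

The *shape* of a tuple records its equalities and the part of each entry. For each subformula $\psi$ of $\varphi$ and each shape $\tau$ of its free variables, we construct a formula $\psi_\tau$ about $\mathfrak A$. It has one free variable for each transversal formed by these points.

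- An atom is either decided by $\tau$ or becomes an atom of $\mathfrak A$.
- An existential quantifier becomes a disjunction over the extensions of $\tau$, with existential quantifiers for the new transversals. Universal quantifiers are dual.
- A predicate variable becomes one unary variable, of the same priority, for each shape of its arguments. This is possible because at most $k$ points form at most one transversal. If they form none, the unary variable has a dummy argument.

The quantifier step is correct by the choice of $\Phi$. There are no parameters, so by induction every fixed point approximant depends only on the shape of its argument and on the value of its transversal. This justifies the last step.

By Bekić's principle, we obtain an MLFP sentence of index $\bar I$, independent of $\mathfrak A$, that holds in $\mathfrak A$ iff $\mathfrak A_\Phi\models\varphi$. By Theorem 5.1, $\varphi$ is not equivalent to $Win_I^k$ on finite structures. ∎

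## 6. Relationship with Guarded Fixed Point Logic and Datalog LITE

We now regard a cover $\mathfrak B$ itself as a structure. Its universe consists of all nodes. It has a binary relation $E_\kappa$ from elements to gates for each kind $\kappa$, and it has the labels and $Init$ on elements. Guarded formulas can keep fixed points on gates and edges, so we first eliminate those.

**Lemma 6.1.** *For every $\mu$LGF sentence $\varphi$ of index $J$ there is an MLFP sentence $\varphi^\circ$ of index $J$ such that, for all covers, $\mathfrak B\models\varphi$ iff $\mathfrak A(\mathfrak B)\models\varphi^\circ$.*

*Proof.* Consider the evaluation game of $\varphi$, in which quantifier moves must satisfy their guards. The values of the free variables always form a clique. So they form the empty set, a single node, or an edge.

Call a position a *station* if this set is empty or a single element. A *round* runs from a station until the next one is reached. Of the cliques at two consecutive positions, one contains the other. Hence the inner positions of a round all involve the same gate.

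Introduce a unary variable $X_{\psi,i}$ for each subformula $\psi$ and each $i\in J$. Let $\gamma_\psi(z)$ say that Eve can play the round from the station $(\psi,z)$ so that every play

- is won by her within the round, or
- reaches a station $(\psi',z')$, with largest priority $i$ on the way, such that $X_{\psi',i}(z')$.

For a subformula without free variables, the element is a dummy argument.

We claim that $\gamma_\psi$ is expressed on $\mathfrak B$ by a first-order formula positive in $\bar X$. Record the largest priority so far in the position. The game at one gate then has boundedly many positions at the gate and at each of its edges. Its winning region is a nested fixed point of positive first-order operators on these positions.

Two edges of the same kind, whose elements agree on $\bar X$ and on the unary predicates, receive the same values in all approximants. Each iteration therefore closes in a number of steps bounded in terms of $\varphi$. Unfolding the iterations proves the claim.

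The structure $\mathfrak B$ is first-order interpretable in $\mathfrak A(\mathfrak B)$. A pair with $F_d(u,z)$ represents a gate, whose targets are defined as in (1). Two pairs represent the same gate iff they have the same targets. A gate has at least two targets, so by the girth condition its sources are the elements that are $F_d$-related to all its targets. We may thus regard $\gamma_\psi$ as a formula about $\mathfrak A(\mathfrak B)$, still positive in $\bar X$.

Consider the system of equations $X_{\psi,i}(z)\Leftrightarrow\gamma_\psi(z)$, in which $X_{\psi,i}$ has priority $i$. In its game, Eve names sets that make $\gamma_\psi(z)$ true, and Adam picks a member of some $X_{\psi',i}$, producing priority $i$.

If Eve wins the original game, she wins this one by naming the possible ends of the current round. Conversely, if she wins this one, she wins the original game by concatenating strategies for the rounds. Bekić's principle turns the system into $\varphi^\circ$. ∎

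**Theorem 6.2.** *For every index $I$ there is a $\mu$GF sentence of index $I$, over unary and binary predicates, that is not equivalent on finite structures to any $\mu$LGF sentence of index $\bar I$. Hence the alternation hierarchies of $\mu$GF and $\mu$LGF are strict on finite structures.*

*Proof.* In the definition of $Win_I$, replace (1) by
$$\exists a\,\big(E_{d,\mathrm{src}}(u,a)\wedge\forall z\,(E_{d,\mathrm{tgt}}(z,a)\Rightarrow X(z))\big).$$
The resulting sentence is in $\mu$GF. By the proof of Lemma 3.4, it holds in $\mathfrak B$ iff $Win_I$ holds in $\mathfrak A(\mathfrak B)$. Now apply Lemma 6.1 and Theorem 5.1. ∎

**Corollary 6.3.** *Some $\mu$GF sentence of index $\{1,2\}$ is equivalent on finite structures to no alternation-free $\mu$LGF sentence and to no Boolean Datalog LITE query.*

*Proof.* Alternation-free sentences have index $\{2,3\}$, so Theorem 6.2 applies. Every Boolean Datalog LITE query is equivalent to an alternation-free $\mu$GF sentence [Gottlob et al. 2002]. ∎

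## 7. Conclusions and Directions for Further Research

We showed that every level of alternation adds expressive power to monadic fixed point logic on finite structures, even with parameters. The same holds for parameter-free fixed points of each bounded arity and for (loosely) guarded fixed point logic. In particular, the collapse that Heymans et al. [2006] asked about fails already on finite databases.

Two restrictions remain. Theorem 5.4 excludes parameters, and we do not know whether the hierarchy of $k$-ary fixed points with parameters is strict for $k\ge2$. Our structures are also unordered. A built-in order destroys the decomposition into trees on which Section 4 rests, so the ordered case would need a different argument.
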